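\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Root Cause Identification from One Arbitrarily Short Anomaly in L\'evy-Driven Systems with Cycles and Hidden Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the root causes of a collective anomaly can be identified from one trajectory of fixed, arbitrarily short duration. Root causes are the series whose direct effects change. The system evolves in continuous time with additive L\'evy noise, and may have smooth nonlinear mechanisms, lags, cycles and hidden series. We assume that the summary causal graph and the normal mechanisms are given, that hidden series act additively in the normal regime, and that each observed series has some noise of its own and shares no jumps. We first prove an exact criterion: the change on an edge $u\to v$ can be recovered almost surely along the trajectory if and only if the Gaussian noise of $v$ is a linear combination of the Gaussian noises of the non-children of $u$. For independent noises, this means that $v$ has no Gaussian noise. We then give an estimator for data sampled without measurement error at step $\Delta$. When the criterion holds and the jumps are stable-like, it detects changes of constant sign and of order $\Delta^{\min\{(2-\alpha)/(4\alpha),\,1/2\}}$, where the index $\alpha$ is computed from the graph and the noise law. Finally, we show that this rate is minimax optimal if the anomaly is no longer than the maximal lag, or if $u\neq v$ and $u$ has a loop.
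\end{abstract}

\section{INTRODUCTION}

Incidents in monitored information systems are expensive, so they are repaired quickly and leave little data behind. This observation motivates EasyRCA \citep{Assaad2023}, which uses a summary causal graph of the normal regime to look for direct effects that have changed. Its authors point out that the amount of anomalous data is governed by the sampling rate, and they leave cycles, nonlinear mechanisms and hidden common causes open. Their guarantee takes the \emph{distribution} of the anomalous regime as an input. That distribution is normally learned by letting the anomaly last, which is what an operator must prevent. What the operator can do is sample faster.

We therefore ask whether a high sampling rate can replace a long duration. To vary one while fixing the other, we model the system in continuous time. We allow cycles, nonlinearity and hidden series together. The hidden series may confound, mediate, receive feedback and be anomalous themselves.

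The paper answers this question for root causes that change a direct effect. The model, given in Section~\ref{sec:setup}, has additive L\'evy noise and known normal mechanisms, in which hidden series act additively. Each observed series has some noise of its own and shares no jumps. There are two main results.
\begin{itemize}
\item Call an edge $u\to v$ \emph{exposed} if the Gaussian noise of $v$ can be cancelled using series that are not children of $u$. On an exposed edge, a continuously observed anomaly of any positive duration reveals the change of the direct effect exactly, at every visited state. On any other edge, no finite duration does. This characterizes the vertices whose status as an active root cause can be decided with certainty (Theorem~\ref{th:id}). No faithfulness, genericity or stationarity is assumed.
\item With sampling step $\Delta$ and stable-like jumps, changes of constant sign on an exposed edge are detected down to the order $\Delta^{\min\{(2-\alpha)/(4\alpha),\,1/2\}}$. This is optimal if the anomaly is no longer than the maximal lag, or if $u\ne v$ and $u$ has a loop (Theorem~\ref{th:rate}).
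\end{itemize}
Two facts drive the positive results. Once the Gaussian noise is cancelled, the drift of a series is visible in its path. Moreover, a shock to $u$ moves the drift of a child abruptly, whereas hidden series can only respond to that shock gradually.

Section~\ref{sec:setup} states the model and the problem, and Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} illustrates them, and Section~\ref{sec:conc} lists what remains open.

\section{Problem setup}\label{sec:setup}

Let $X=(X^v)_{v\in\V}$ be the observed series, let $H$ be a finite vector of hidden series, and put $Z=(X,H)$. The anomaly occupies $[0,T]$, and the possible lags are $0,1,\dots,\gamma_{max}$. On $[-\gamma_{max},T]$, the system satisfies
\begin{equation}\label{eq:sde}
dZ_t=b_t\,dt+dL_t,\qquad L=W+J .
\end{equation}
Here $L$ is a L\'evy process with respect to the underlying filtration, $W$ is its Brownian part, and $J$ has no Brownian part. We call $W^v$ the \emph{Gaussian noise} of $v$. The covariance of $W$ may be singular or non-diagonal, so instantaneous Gaussian confounding is allowed. The drift $b$ is progressively measurable with almost surely bounded paths.

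Write $\bZ_t=(Z_t,Z_{t-1},\dots,Z_{t-\gamma_{max}})$, define $\bX_t$ likewise, and let $\partial_{u,\gamma}$ denote differentiation in the coordinate $X^u_{t-\gamma}$. During the anomaly,
\begin{equation}\label{eq:mech}
b^v_t=f^v(\bX_t)+\delta^v(\bZ_t),\qquad v\in\V,\quad 0\le t\le T,
\end{equation}
where $f^v$ and $\delta^v$ are $C^2$. The \emph{normal mechanism} $f^v$ is known. The function $\delta^v$ is unknown, and collects the hidden input and the effect of any intervention. In the normal regime it depends on hidden coordinates only. Nothing more is assumed about the drift of $H$, or about any drift before time $0$.

\begin{definition}[Summary causal graph]
A directed graph $\mathcal G=(\V,\mathcal E)$, possibly with cycles and loops, is a summary causal graph of the system if $f^v$ and $\delta^v$ depend on $X^u$, at any lag, only when $u\to v$ is in $\mathcal E$. The set of children of $u$ is denoted $\Ch(u)$. It contains $u$ if $u$ has a loop.
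\end{definition}

\begin{definition}[Root causes]
The function $\partial_{u,\gamma}\delta^v$ is the \emph{change of the direct effect} of $u$ on $v$ at lag $\gamma$. A vertex $v$ is a \emph{root cause} if one of these functions is not identically zero. It is an \emph{active} root cause if $\partial_{u,\gamma}\delta^v(\bZ_t)\ne0$ for some $u\in\V$, some $\gamma$ and some $t\in[0,T)$.
\end{definition}

In a linear system, a root cause is a vertex with a changed coefficient, and it is always active. These are the root causes that EasyRCA seeks in the data, called effect-defying in \citet{Ruer2026}. A constant offset is not counted, because a hidden series can produce one.

If a hidden series could be an exact copy of $X^u$, no method could separate their effects. The following assumption excludes this, and is in force throughout.

\begin{assumption}[Own noise]\label{as:own}
The processes $J^u$, $u\in\V$, and the vector of hidden coordinates of $J$ are mutually independent. Each $u\in\V$ is assigned one of two types:
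\begin{itemize}
\item \emph{jump type}: $J^u$ has infinitely many jumps in every interval;
\item \emph{diffusion type}: $W^u$ is nonzero and independent of all other coordinates of $W$.
\end{itemize}
\end{assumption}

\begin{problem}
We are given $\mathcal G$, the normal mechanisms, the types, and the law of the observed noise $(L^v)_{v\in\V}$. We observe one trajectory of $X$ on $[-\gamma_{max},T]$, either continuously or at the multiples of a step $\Delta$ with $1/\Delta\in\mathbb N$. With $T>0$ fixed, we want to find the active root causes.
\end{problem}

\section{RELATED WORKS}\label{sec:rw}

EasyRCA treats linear systems with no hidden confounding and no cycles other than loops. \citet{Ferreira2024} study the identification of direct effects in cyclic summary causal graphs. \citet{Ruer2026} find effect-defying root causes without a given graph, still under linearity and causal sufficiency. \citet{Rahman2026} allow nonlinear mechanisms and hidden confounders in static acyclic models, and show that several sets of root causes can then explain the same data. All these identification results concern distributions. \citet{Schkoda2025} use a single anomalous sample and allow cycles. They obtain a short list of candidates for linear static models and strong perturbations.

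The causal reading of \eqref{eq:sde} follows \citet{Sokol2014}. \citet{Pennig2026} address hidden confounding in stochastic differential equations by means of an observed instrumental process.

The closest statistical results concern fully observed equations with locally $\alpha$-stable noise. There, under regularity conditions, a drift parameter can be estimated on a fixed interval at rate $\Delta^{(2-\alpha)/(2\alpha)}$ \citep{Clement2015,Masuda2019,Kulyk2026}. By Girsanov's theorem, consistent estimation on a fixed interval is impossible with Brownian noise. This contrast between the two kinds of noise is thus known. To our knowledge, the criterion involving the graph, the recovery of direct effects despite unknown hidden dynamics, and the resulting minimax rate are new.

Several of our tools have antecedents. Cancelling shared noise with unaffected series is the idea of half-sibling regression \citep{Scholkopf2016}. Comparing local averages on both sides of a shock is a regression discontinuity design \citep{Hahn2001}. Correlating observed increments with increments of a locally estimated latent process is used for the leverage effect \citep{Wang2014}. The halving of an exponent in Theorem~\ref{th:rate} parallels volatility estimation under measurement error \citep{Gloter2001}.

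\section{ROOT CAUSE IDENTIFICATION FROM ONE SHORT ANOMALY}\label{sec:main}

\subsection{Finding the exposed edges from the graph}

\begin{definition}[Exposed edge]
An edge $u\to v$ is \emph{exposed} if $W^v$ is a linear combination of the processes $W^w$, $w\in\V\setminus\Ch(u)$. In particular, it is exposed if $W^v=0$.
\end{definition}

We begin with the edges that are not exposed.

\begin{proposition}\label{pr:neg}
Suppose that $u\to v$ is not exposed, and let $\sigma^2>0$ be the variance per unit time of $W^v$ given $(W^w)_{w\in\V\setminus\Ch(u)}$. Take any system and any $\rho>0$. There is a second system, with the same graph, normal mechanisms and noise law, in which $\rho\tanh(X^u_t)$ is added to $\delta^v$, and such that the two laws of $X$ on $[-\gamma_{max},T]$ are equivalent. Their total variation distance is at most $\rho\sqrt T/(2\sigma)$.
\end{proposition}

\begin{proof}
Let $M$ be the residual of the linear regression of $W^v$ on $(W^w)_{w\in\V\setminus\Ch(u)}$. Let $\sigma^2\pi_w$ be the covariance per unit time of $W^w$ and $M$. Then $\pi_v=1$, and $\pi_w=0$ for $w\in\V\setminus\Ch(u)$. Put $\varphi_t=\rho\tanh(X^u_t)$ and change the probability measure by the density
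\[
\exp\Big(\sigma^{-2}\int_0^T\varphi_t\,dM_t-\tfrac12\sigma^{-2}\int_0^T\varphi_t^2\,dt\Big).
\]
As $\varphi$ is bounded, Girsanov's theorem applies. The new measure is equivalent to the old one. Under it, \eqref{eq:sde} holds with the same noise law and with $\pi_w\varphi_t$ added to the drift of each series $w$. Among the observed series, only children of $u$ are affected, so $\mathcal G$ is respected. The Kullback--Leibler divergence is at most $\rho^2T/(2\sigma^2)$, and Pinsker's inequality gives the bound.
\end{proof}

This bound holds for continuous observation, so no sampling rate overcomes it. Exposure is a rank condition, and it becomes purely graphical for generic loadings.

\begin{proposition}\label{pr:match}
Suppose that the observed Gaussian noises are linear combinations of finitely many independent Brownian sources, each acting on a prescribed set of series. For almost all loadings, $u\to v$ is exposed if and only if adding $v$ to $\V\setminus\Ch(u)$ does not increase the size of a maximum matching between this set and the sources.
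\end{proposition}

\begin{proof}
Exposure means that row $v$ of the loading matrix does not increase the rank of the rows indexed by $\V\setminus\Ch(u)$. The generic rank of a matrix with a prescribed zero pattern is the size of a maximum matching \citep{Edmonds1967}.
\end{proof}

\subsection{Measuring changes from the data}\label{sec:data}

Fix an exposed edge $u\to v$ and a lag $\gamma$. Choose $(c_w)_{w\in\V}$ such that
\begin{equation}\label{eq:c}
c_v=1,\qquad c_w=0\ \text{ for }w\in\Ch(u)\setminus\{v\},\qquad \textstyle\sum_wc_wW^w=0 .
\end{equation}
Let $\tilde X$, $\tilde f$, $F$ and $\tilde J$ be the combinations of the $X^w$, $f^w$, $\delta^w$ and $J^w$ with these coefficients. The mechanisms of non-children do not depend on $u$, so
\begin{equation}\label{eq:red}
d\tilde X_t=\big(\tilde f(\bX_t)+F(\bZ_t)\big)dt+d\tilde J_t,
\qquad \partial_{u,\gamma}F=\partial_{u,\gamma}\delta^v .
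\end{equation}
Put $g_t=F(\bZ_t)$ and $Y_t=X^u_{t-\gamma}$.

\paragraph{The estimator.} Assume $T\le1$; for a longer anomaly, use its first time unit. Let $m$ be a multiple of $4$, and put $h=m\Delta$, $s_j=jh$ and $N=\lfloor T/h\rfloor$. Block $j$ is the interval $(s_j,s_{j+1}]$. The \emph{interquartile mean} of $m$ numbers is their average after the $m/4$ smallest and the $m/4$ largest are removed. It commutes with adding a constant and is nondecreasing in each argument. Hence it is $1$-Lipschitz for the maximum norm.

Let $\hat g_j$ be the interquartile mean of the residuals
\[
y_i=(\tilde X_{i\Delta}-\tilde X_{(i-1)\Delta})/\Delta-\tilde f(\bX_{(i-1)\Delta}),\qquad s_j<i\Delta\le s_{j+1}.
\]
For $1\le j\le N-2$, put $Q_j=Y_{s_{j+1}}-Y_{s_j}$. If $u$ is of diffusion type, let $\mathcal I$ contain all these indices. If $u$ is of jump type, let $\mathcal I$ contain only the first index that maximizes $|Q_j|$. Define
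\begin{equation}\label{eq:est}
\hat d=\frac{\sum_{j\in\mathcal I}(\hat g_{j+1}-\hat g_{j-1})Q_j}{\sum_{j\in\mathcal I}Q_j^2},\qquad
\bar d=\frac{\sum_{j\in\mathcal I}d_jQ_j^2}{\sum_{j\in\mathcal I}Q_j^2},\qquad
d_j=\int_0^1\partial_{u,\gamma}F(\bZ_{s_{j+1}}-\tau Q_j\mathbf e)\,d\tau,
\end{equation}
where $\mathbf e$ is the unit vector of the coordinate $Y$. The target $\bar d$ is a weighted average of values of $\partial_{u,\gamma}\delta^v$. In a linear system it is exactly the change of the coefficient.

\paragraph{The block length.} Let $\Omega_R$ be the event that $|Z|$, $|b|$ and all jumps of $L$ are at most $R$ on $[-\gamma_{max},T]$. Its probability tends to $1$ as $R\to\infty$. Let $L^R$ be the process obtained from $L$ by deleting the jumps larger than $R$ and centering. Let $\xi_i$ be the increment of $\sum_wc_wL^{R,w}$ over step $i$, and let $n_j$ be the interquartile mean of the $\xi_i/\Delta$ in block $j$. A choice $h=h(\Delta)\to0$ is \emph{admissible} if, for every $R$, there is a constant $C_R$ with $\operatorname{Var}(n_j)\le C_Rh$ for all small $\Delta$.

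\begin{proposition}\label{pr:block}
An admissible choice always exists. If the $J^w$ with $c_w\ne0$ have L\'evy densities $O(|x|^{-1-\alpha})$ near $0$, with $0<\alpha<2$, then the smallest $h$ with $h\ge\Delta^{1/\alpha-1/2}$ and $m\ge24/\alpha$ is admissible.
\end{proposition}

\begin{proof}
Suppose that $\E|\xi_i-x_0|^p\le s^p$ for some $x_0$ and some $p\in(0,1]$, and that $k=m/4\ge3/p$. Fix all the $\xi_i$ of a block but one, and let $x_{(1)}\le\dots\le x_{(m-1)}$ be the fixed values. Varying the remaining value changes the interquartile mean by at most $2D/m$, where $D=x_{(m-k)}-x_{(k)}$.

If $D>2ts$, at least $k$ values are farther than $ts$ from $x_0$. This has probability at most $\min\{1,2^mt^{-pk}\}\le16^{3/p}t^{-3}$. Thus $\E D^2\le C_ps^2$, and the Efron--Stein inequality gives
\[
\operatorname{Var}(n_j)\le \frac{2C_ps^2}{m\Delta^2}=\frac{2C_ps^2}{h\Delta}.
\]
It therefore suffices to have $s\le C_Rh\sqrt\Delta$.

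Let $\nu$ be the L\'evy measure of $\tilde J$ and put $\omega(\eta)=\int_{|x|\le\eta}x^2\nu(dx)$, which tends to $0$ with $\eta$. Splitting the jumps at size $\Delta^{1/4}$ gives $\E|\xi_i|\le(\Delta\,\omega(\Delta^{1/4}))^{1/2}+C_R\Delta^{3/4}$. With $p=1$, the smallest $h\ge\omega(\Delta^{1/4})^{1/2}+\Delta^{1/4}$ is therefore admissible.

For the second claim, take $p=\alpha/2$ and split at size $\Delta^{1/\alpha}$. The compensated small jumps have variance $O(\Delta^{2/\alpha})$. By subadditivity of $|x|^p$, the sum of the other jumps has $p$-th absolute moment $O(\Delta\cdot\Delta^{(p-\alpha)/\alpha})=O(\Delta^{p/\alpha})$. Hence we can take $s=O(\Delta^{1/\alpha})$.
\end{proof}

For uniform statements, fix $\mathcal G$, $T$, $\gamma_{max}$, the types and the observed noise law. For $B\ge\max\{2,|\V|\}$, let $\mathcal S_B$ be the class of systems such that:
\begin{itemize}
\item there are at most $B$ hidden series, and their noise increment over one time unit has second moment at most $B$;
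\item $|Z_{-\gamma_{max}}|\le B$ and $|b_t|\le B(1+\sup_{s\le t}|Z_s|)$;
\item the first and second partial derivatives of every $f^w$ and $\delta^w$ are bounded by $B$.
\end{itemize}
By Gronwall's inequality, $P(\Omega_R)\to1$ uniformly on $\mathcal S_B$.

The next proposition is the main estimate. Its difficulty is that the present state can depend in an arbitrary way, through hidden series, on a lagged increment $Q_j$. The error terms are therefore not martingale differences. We bound them simultaneously for all paths that the drift could produce.

\begin{proposition}\label{pr:est}
For an admissible $h$, we have $\hat d-\bar d=O_P(\sqrt h)$ as $\Delta\to0$. This holds for every system, and uniformly on $\mathcal S_B$.
\end{proposition}

\begin{proof}
Fix $R$. Constants $C$ may depend on $R$, and are uniform on $\mathcal S_B$. By modifying $F$ and $\tilde f$ outside the cube in which all coordinates are at most $R$ in absolute value, we may assume that their first and second derivatives are bounded. This changes nothing on $\Omega_R$.

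\emph{Step 1: removing the lags.} Put $\bL_t=(L^R_{t-\gamma'}-L^R_{-\gamma'})_{0\le\gamma'\le\gamma_{max}}$. As $T\le1$, its components use non-overlapping time intervals. So $\bL$ is a centered square-integrable L\'evy process on $[0,T]$, in its own filtration. On $\Omega_R$, the path $\bZ-\bL$ belongs to
\[
\mathcal A=\{a:\ |a_0|\le C,\ |a_t-a_s|\le C|t-s|\ \text{for }s,t\in[0,T]\}.
\]
This path need not be adapted to the filtration of $\bL$.

For $t\in[s_j,s_{j+1}]$, put $\ell^j_t=\bL_t-\bL_{s_j}$, and let $\mu_j=\sup_t|\ell^j_t|$. The $\mu_j$ are independent, and $\E\mu_j^2\le Ch$ by Doob's inequality. Let $q_j$ be the $Y$-coordinate of $\ell^j_{s_{j+1}}$. Then $|Q_j-q_j|\le Ch$ on $\Omega_R$.

\emph{Step 2: the error in one term.} On $\Omega_R$, up to a constant that cancels in \eqref{eq:est} and that we drop,
\[
y_i=\frac{\xi_i}{\Delta}+\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}\big[F(\bZ_s)+\tilde f(\bX_s)-\tilde f(\bX_{(i-1)\Delta})\big]ds .
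\]
For a path $\zeta$ on $[s_j,s_{j+1}]$, let $\hat g_j[\zeta]$ be the interquartile mean obtained by substituting $\zeta$ for $\bZ$ in this integral, keeping the $\xi_i$. Let $\Pi$ set the $Y$-coordinate to zero, and put
\begin{gather*}
U_j[\zeta]=\hat g_j[\zeta]-F(\zeta_{s_j}),\qquad U'_j[\zeta]=\hat g_j[\zeta]-F(\zeta_{s_{j+1}}),\\
G_j[\zeta]=F\big(\zeta_{s_j}+\Pi(\zeta_{s_{j+1}}-\zeta_{s_j})\big)-F(\zeta_{s_j}).
\end{gather*}
Since $g_{s_{j+1}}-g_{s_j}=d_jQ_j+G_j[\bZ]$, we have
\begin{equation}\label{eq:err}
e_j:=\hat g_{j+1}-\hat g_{j-1}-d_jQ_j=U_{j+1}[\bZ]-U'_{j-1}[\bZ]+G_j[\bZ],
\qquad \hat d-\bar d=\frac{\sum_{\mathcal I}e_jQ_j}{\sum_{\mathcal I}Q_j^2}.
\end{equation}
Define a version of $e_j$ with the state frozen at $z$, and an envelope:
\begin{align*}
A_j(z)&=U_{j+1}[z+\ell^{j+1}]-U'_{j-1}[z+\ell^{j-1}]+G_j[z+\ell^j],\\
\Lambda_j&=C\big(|n_{j+1}-n_{j-1}|+\mu_{j-1}+\mu_{j+1}+|\Pi\ell^j_{s_{j+1}}|+h\big).
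\end{align*}
Admissibility gives $\E\Lambda_j^2\le Ch$.

Both $U_j[\zeta]$ and $U_j'[\zeta]$ are interquartile means of the $\xi_i/\Delta$ plus averages of increments of $F$ and $\tilde f$ along $\zeta$. An increment $F(z+x)-F(z+x')$ is bounded by $C|x-x'|$ and is $C|x-x'|$-Lipschitz in $z$, and the same holds for $\tilde f$. As the interquartile mean is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
|A_j(z)|\le\Lambda_j,\qquad |A_j(z)-A_j(z')|\le\Lambda_j|z-z'| .
\end{equation}
On $\Omega_R$, the path $\bZ$ is within $Ch$ of $\bZ_{s_i}+\ell^i$ on each block $i$. We make this replacement in \eqref{eq:err}, and then move the base points $\bZ_{s_j}$ and $\bZ_{s_{j+1}}$ to $\bZ_{s_{j-1}}$. The same Lipschitz bounds give, on $\Omega_R$,
\begin{equation}\label{eq:freeze}
|e_j|\le\Lambda_j,\qquad
|e_j-A_j(\bZ_{s_{j-1}})|\le C\{h+\mu_{j+1}(\mu_{j-1}+\mu_j+h)+\mu_j(\mu_{j-1}+h)\}.
\end{equation}

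\emph{Step 3: $u$ is of jump type.} Let $k_j$ be the non-Brownian part of $q_j$. By Assumption~\ref{as:own}, it is independent of $\Lambda_j$. On $\Omega_R$, the difference $Q_j-k_j$ is a Brownian increment plus $O(h)$, so $\max_j|Q_j-k_j|\to0$ in probability. Also, $Y$ almost surely jumps in $(0,T)$.

Hence, by taking first $\eta$ and then $h$ small, we have $\max_j|k_j|>3\eta$ and $\max_j|Q_j-k_j|<\eta$ on $\Omega_R$, outside an event of arbitrarily small probability. The selected block then has $|Q_j|>2\eta$ and $|k_j|>\eta$, so
\[
|\hat d-\bar d|\le\eta^{-1}\textstyle\sum_j\Lambda_j\mathbf 1\{|k_j|>\eta\}.
\]
By independence and Chebyshev's inequality, the right side has mean at most $C\eta^{-3}Nh^{3/2}\le C\eta^{-3}\sqrt h$.

\emph{Step 4: $u$ is of diffusion type.} By \eqref{eq:freeze}, the bound $|q_j|\le\mu_j$ and the independence of the $\mu_i$,
\begin{equation}\label{eq:rem}
\E\Big[\mathbf 1_{\Omega_R}\sum_j\big|e_jQ_j-A_j(\bZ_{s_{j-1}})q_j\big|\Big]\le CNh^{3/2}\le C\sqrt h .
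\end{equation}
Restrict $j$ to one residue class modulo $3$. For a deterministic $a\in\mathcal A$, put
\[
S(a)=\sum_jA_j(a_{s_{j-1}}+\bL_{s_{j-1}})\,q_j,\qquad
\Theta=\sum_j\big(\Lambda_j^2q_j^2+\E\Lambda_j^2q_j^2\big).
\]
The triple $(A_j,\Lambda_j,q_j)$ depends only on the increments of $\bL$ over $[s_{j-1},s_{j+2}]$. By Assumption~\ref{as:own}, the centered variable $q_j$ is independent of $(A_j,\Lambda_j)$. So the summands of $S(a)$ are martingale differences, and $\E\Theta\le CNh^2\le Ch$.

We use a self-normalized bound of the kind found in \citet{Delyon2009}. For every real $x$,
\[
e^{x-x^2/2}\le(1-x+x^2/2)^{-1}\le1+x+x^2/2 .
\]
Thus a centered variable $\chi$ satisfies $\E e^{\chi-\chi^2/2}\le e^{\E\chi^2/2}$. Applying this conditionally to each summand and using \eqref{eq:lip}, we get, for all real $\lambda$,
\[
\E\exp\big\{\lambda(S(a)-S(a'))-\tfrac12\lambda^2\|a-a'\|_\infty^2\Theta\big\}\le1 .
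\]
It follows that $\mathbf 1\{\Theta\le\theta\}S(a)$ has sub-Gaussian increments for the metric $\sqrt\theta\,\|a-a'\|_\infty$. In the same way, its value at $a=0$ is sub-Gaussian with scale $\sqrt\theta$.

The set $\mathcal A$ can be covered by $e^{C/\eta}$ uniform balls of radius $\eta$, and $\eta^{-1/2}$ is integrable at $0$. Dudley's entropy bound \citep[Corollary~2.2.8 and Theorem~2.7.1]{vdVW1996} therefore gives
\[
\E\big[\mathbf 1\{\Theta\le\theta\}\sup_{a\in\mathcal A}|S(a)|\big]\le C\sqrt\theta .
\]
On $\Omega_R$, this supremum covers the random path $a=\bZ-\bL$. Take $\theta=xh$, add the three residue classes, and use \eqref{eq:rem} and Markov's inequality. For $x\ge1$, this yields
\begin{equation}\label{eq:tail}
P\big(\Omega_R,\ |\textstyle\sum_je_jQ_j|>x\sqrt h\big)\le Cx^{-1/2}.
\end{equation}

It remains to bound the denominator. Let $\sigma_u^2>0$ be the variance of $W^u$ per unit time. By integration by parts, $q_j^2$ is the quadratic variation over block $j$, which is at least $\sigma_u^2h$, plus a centered term of variance $O(h^2)$. These terms are independent. Since $Q_j^2\ge q_j^2/2-Ch^2$ on $\Omega_R$, Chebyshev's inequality gives, for small $h$,
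\begin{equation}\label{eq:den}
P\big(\Omega_R,\ \textstyle\sum_jQ_j^2<\sigma_u^2T/8\big)\le Ch .
\end{equation}
Together, \eqref{eq:err}, \eqref{eq:tail} and \eqref{eq:den} prove the claim.
\end{proof}

With continuous observation, the change can be recovered exactly and at each time. Here $T>0$ is arbitrary.

\begin{proposition}\label{pr:exact}
\emph{(a)} For each $u\in\V$ and each lag $\gamma$, there is a measurable rule with the following property. For every system and every $C^2$ function $F$, the rule almost surely computes $\partial_{u,\gamma}F(\bZ_t)$, for all $t\in[0,T)$, from the increments of $g=F(\bZ)$ and $Y=X^u_{\cdot-\gamma}$ immediately after $t$.

\emph{(b)} If $u\to v$ is exposed, one measurable function of the observed path and the normal mechanisms almost surely equals $(\partial_{u,\gamma}\delta^v(\bZ_t))_{0\le t<T}$, in every system with the given graph, types and observed noise law.
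\end{proposition}

\begin{proof}
(a) Suppose that $u$ is of jump type. Independent L\'evy processes almost surely have no common jumps. By Assumption~\ref{as:own}, applied on intervals of length at most $1$, no other coordinate of $\bZ$ jumps together with $Y$. At a jump time $s$ of $Y$, the ratio $(g_s-g_{s-})/(Y_s-Y_{s-})$ is thus the average of $\partial_{u,\gamma}F$ on the segment from $\bZ_{s-}$ to $\bZ_s$. Let $s\downarrow t$ through jump times. By right-continuity, the ratio tends to $\partial_{u,\gamma}F(\bZ_t)$.

Suppose that $u$ is of diffusion type. Take an interval with rational endpoints and length at most $1$, and cut it into $2^k$ equal blocks. Compute $\hat d$ with $g_{s_{j+1}}-g_{s_j}$ in place of $\hat g_{j+1}-\hat g_{j-1}$. The proof of \eqref{eq:tail} applies to any $C^2$ function $F$, with the terms $U$, $U'$ and $n$ deleted. Take $x=h^{-1/4}$. Then \eqref{eq:tail}, \eqref{eq:den} and the Borel--Cantelli lemma give $\hat d-\bar d\to0$ almost surely on each $\Omega_R$, hence almost surely.

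Therefore $\limsup_k\hat d$ lies in the range of $\partial_{u,\gamma}F$ on the smallest closed box containing the path of $\bZ$ over the interval. This holds simultaneously for all such intervals. Letting the interval shrink to $t$ from the right gives $\partial_{u,\gamma}F(\bZ_t)$.

(b) We use the L\'evy--It\^o decomposition \citep[Theorem~19.2]{Sato1999}. As $\tilde J$ has no Brownian part, $\tilde J_t-\tilde J_0$ is the almost sure uniform limit of the sum of its jumps larger than $1/k$ in $(0,t]$, minus a linear function of $t$ that depends on $k$. These jumps are observed, since they are those of $\tilde X$. Let $I^k_t$ be $\tilde X_t-\tilde X_0$ minus their sum. The linear function cancels in $I^k_t-(t/T)I^k_T$, so by \eqref{eq:red},
\[
I^k_t-\frac tTI^k_T\ \longrightarrow\ \int_0^t\big(\tilde f(\bX_s)+g_s\big)ds-\frac tT\int_0^T\big(\tilde f(\bX_s)+g_s\big)ds .
\]
Taking right derivatives and subtracting $\tilde f(\bX_t)$ gives $g$ up to an additive constant. Now apply (a) and the second identity in \eqref{eq:red}.
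\end{proof}

\subsection{An algorithm for root cause identification}

Algorithm~\ref{alg} collects these steps for sampled data. It also reports the edges on which certainty is impossible. For a continuously observed path, line 6 is replaced by the rule of Proposition~\ref{pr:exact}, and $v$ is reported if the recovered function is nonzero at some time.

\begin{algorithm}[h]
\caption{ShortRCA}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mathcal G$, normal mechanisms, types, observed noise law, one trajectory, threshold $\tau$
\FOR{each edge $u\to v$ of $\mathcal G$}
\IF{\eqref{eq:c} has no solution}
\STATE Report $u\to v$ as not exposed
\ELSE
\STATE Choose a solution of \eqref{eq:c}, and $h$ as in Proposition~\ref{pr:block}
\STATE Compute $\hat d$ by \eqref{eq:est} for each lag $\gamma$
\STATE Report $v$ as a root cause if $|\hat d|>\tau$ for some lag
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

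Call a system \emph{analytic} if every $\partial_{u,\gamma}\delta^v$ is a real-analytic function of the observed coordinates alone. Linear systems are analytic.

\begin{theorem}\label{th:id}
Fix any graph $\mathcal G$, the types, the observed noise law, and any $T>0$. Consider all systems \eqref{eq:sde}--\eqref{eq:mech} with these data that satisfy Assumption~\ref{as:own}. For $v\in\V$, the following are equivalent.
\begin{enumerate}
\item Every edge into $v$ is exposed.
\item Some measurable function of the normal mechanisms and of the continuously observed path decides whether $v$ is an active root cause, almost surely in every such system.
\end{enumerate}
The equivalence also holds among analytic systems, and in these every root cause is almost surely active.
\end{theorem}

\begin{proof}
Proposition~\ref{pr:exact}(b) shows that 1 implies 2. By right-continuity, it suffices to inspect rational times.

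Suppose that an edge $u\to v$ is not exposed. Apply Proposition~\ref{pr:neg} to the system with zero drift, which has no root cause. In the second system, $v$ is an active root cause, because $\tanh'>0$. Both systems are analytic and their laws are equivalent. A rule that is almost surely right in the first is therefore almost surely wrong in the second.

Finally, let $\psi=\partial_{u,\gamma}\delta^v$ be analytic in the observed coordinates. Proposition~\ref{pr:exact}(a) holds, outside one null set, for $\psi$ and all its partial derivatives. If $\psi(\bX_t)$ vanishes on an open interval, it shows that all first derivatives of $\psi$ vanish along the path on that interval. By induction, so do all higher derivatives. Hence $\psi\equiv0$.
\end{proof}

The proof has two further consequences when all edges are exposed.
\begin{itemize}
\item The rule is local in time. If an analytic change is switched on at an unknown time inside the window, that time is recovered exactly, as the infimum of the times at which the recovered change is nonzero.
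\item Analytic normal mechanisms need not be given. Apply Proposition~\ref{pr:exact}(b) with $f=0$ to any stretch of normal data, and then apply (a) repeatedly. This yields all derivatives of each normal mechanism at one point, and so the mechanism up to a constant. If there is no Gaussian noise, one may start from the complete graph, so the edges and their lags are recovered too.
\end{itemize}

\subsection{The optimal dependence on the sampling rate}

Say that $J^w$ has \emph{index} $\alpha_w\in(0,2)$ if, near $0$, its L\'evy measure has a density that is $O(|x|^{-1-\alpha_w})$ and is at least a positive multiple of $|x|^{-1-\alpha_w}$ on one side of $0$. Stable and tempered stable processes are examples. In this subsection, every series of jump type has an index, and we set $\alpha_w=2$ for series of diffusion type.

The index of an exposed edge $u\to v$ is
\[
\alpha=\min\big\{\beta\ge\alpha_v:\ W^v\in\operatorname{span}(W^w:\ w\in\V\setminus\Ch(u),\ \alpha_w\le\beta)\big\}.
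\]
The Gaussian noise of a diffusion-type series is independent of all others. It cannot be cancelled, and it does not help to cancel another. Hence $\alpha<2$.

We test the hypothesis $\mathsf H_0$ that $\partial_{u,\gamma}\delta^v\equiv0$ for all $\gamma$, against the hypothesis $\mathsf H_\rho$ that $\inf|\partial_{u,\gamma}\delta^v|\ge\rho$ for some $\gamma$. Other edges may change under both. Let $\mathcal R(\Delta,\rho)$ be the infimum, over tests based on the sampled data and the normal mechanisms, of the sum of the two worst-case error probabilities on $\mathcal S_B$.

\begin{theorem}\label{th:rate}
Under Assumption~\ref{as:own}, let $u\to v$ be an exposed edge of index $\alpha$, and put
\[
r_\Delta=\Delta^{\min\{(2-\alpha)/(4\alpha),\ 1/2\}} .
\]
For every $\eta>0$, there are constants $C_0,c_0>0$ such that the following hold for all small $\Delta$.
\begin{enumerate}
\item $\mathcal R(\Delta,C_0r_\Delta)\le\eta$, and the test of Algorithm~\ref{alg} attains this with $\tau=C_0r_\Delta/2$ and a solution of \eqref{eq:c} supported on series of index at most $\alpha$.
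\item If $T\le\gamma_{max}$, or if $u\ne v$ and $u$ has a loop, then $\mathcal R(\Delta,c_0r_\Delta)\ge1-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Proposition~\ref{pr:block} provides an admissible $h$ of order $r_\Delta^2$. We have $\bar d=0$ at every lag under $\mathsf H_0$. Under $\mathsf H_\rho$, we have $|\bar d|\ge\rho$ at some lag, because the change has constant sign. Proposition~\ref{pr:est} and a union bound over the lags prove the first claim.

For the lower bound, let $d_H$ be the Hellinger distance, with $d_H^2=\int(\sqrt p-\sqrt q)^2$. It dominates total variation, and its square is jointly convex and subadditive over products.

\emph{Step 1: shifting the jump noise.} Let $w$ be of jump type with $\alpha_w\ge\alpha$, and let $\xi$ be an increment of $J^w$ over one step. We claim that
\begin{equation}\label{eq:hell}
d_H^2(\xi+s,\xi)\le Cs^2\Delta^{-2/\alpha}\qquad\text{for all real }s .
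\end{equation}
Up to a change of sign, the L\'evy density dominates $c\,x^{-1-\alpha_w}$ on some interval $(0,x_1]$. Isolate this component on $(0,x_1\Delta^{1/\alpha_w}]$. By scaling, $\xi$ has the law of $\Delta^{1/\alpha_w}\Xi$ plus an independent variable. Here $\Xi$ is centered and infinitely divisible with L\'evy density $c\,x^{-1-\alpha_w}\mathbf 1_{(0,x_1]}$, so its law does not depend on $\Delta$.

Write the characteristic function of $\Xi$ as $e^{-\Psi}$. All derivatives of $\Psi$ grow at most polynomially, and $\operatorname{Re}\Psi(t)\ge c'|t|^{\alpha_w}$ for large $|t|$. So $\Xi$ has a Schwartz density $p$. The function $K(x)=\sup_{|y-x|\le1}(|p'(y)|+|p''(y)|)$ is integrable. Where $K(x)>0$, Taylor's formula gives
\[
0\le p\big(x-p'(x)/K(x)\big)\le p(x)-p'(x)^2/(2K(x)).
\]
Thus $p'^2\le2Kp$ everywhere, and $\sqrt p$ has a square-integrable weak derivative. This gives $d_H^2(\Xi+s,\Xi)\le Cs^2$. Adding an independent variable does not increase $d_H$, so \eqref{eq:hell} follows.

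\emph{Step 2: two systems.} We construct vectors $\pi,\kappa\in\mathbb R^\V$. If $\alpha=\alpha_v$, let $\pi=0$ and let $\kappa$ be the unit vector of $v$.

Otherwise, $W^v$ is not spanned by the Gaussian noises of the non-children of $u$ with index below $\alpha$. Define $\pi$ as in the proof of Proposition~\ref{pr:neg}, regressing on these series only. Then $\pi_v=1$, and $\pi$ vanishes on these series and on those of diffusion type. Let $\kappa=-\pi$ outside $\Ch(u)$, and $\kappa=0$ on $\Ch(u)$.

In both cases, $\pi+\kappa$ is supported on $\Ch(u)$ and its $v$-coordinate is $1$. The support $\mathcal K$ of $\kappa$ consists of jump-type series with $\alpha_w\ge\alpha$. If $u\ne v$ and $u$ has a loop, then $u\notin\mathcal K$.

Take $f=0$ and $Z_{-\gamma_{max}}=0$. Let $(H^w)_{w\in\mathcal K}$ be hidden standard Brownian motions, independent of each other and of the observed noise. Under $P_0$, each $w\in\mathcal K$ has drift $H^w_t$ at all times, and the other drifts are zero. Put $Y_t=X^u_{t-\gamma_{max}}$. Under $P_\rho$, add the drift $\rho(\pi+\kappa)Y_t$ on $[0,T]$. For small $\rho$, both systems are in $\mathcal S_B$, and they satisfy $\mathsf H_0$ and $\mathsf H_\rho$ respectively.

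Let $P'$ be the auxiliary law in which only $\rho\kappa Y_t$ is added. Let $\mathcal F^*$ be generated by all the noise, except the increments over $[0,T]$ of $H^w$ and $J^w$ for $w\in\mathcal K$. Under $P_0$ and $P'$, the process $Y$ is the same and is $\mathcal F^*$-measurable. Indeed, either $T\le\gamma_{max}$ and $Y$ predates the anomaly, or $u\notin\mathcal K$.

Apply the change of measure of Proposition~\ref{pr:neg} to $P'$, with $\varphi_t=\rho Y_t$ until $|Y|$ first exceeds $R$, and $\varphi_t=0$ afterwards. (This is unnecessary if $\pi=0$.) The linear equations involved have unique solutions, so the new law agrees with $P_\rho$ until that time. Hence
\[
\mathrm{TV}(P_\rho,P')\le C\rho R+P_0(\textstyle\sup_t|Y_t|>R).
\]
It follows that $\mathrm{TV}(P_\rho,P')\to0$ as $\rho\to0$, uniformly in $\Delta$.

\emph{Step 3: hiding the rest of the change.} We split $Y$ into a smooth part, absorbed by the hidden series, and a remainder, absorbed by the jumps. If $\alpha>2/3$, divide $[0,T]$ into equal cells of length $h$ of order $\Delta^{1/\alpha-1/2}$. If $\alpha\le2/3$, use the sampling steps as cells, so that $h=\Delta$, and ignore the time after the last sample. In both cases, $h$ has order $r_\Delta^2$.

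Let $\Gamma$ be $\sup_t|Y_t|^2$ plus the sum of the squared oscillations of $Y$ over the cells. Since $Y$ is a L\'evy process plus a Lipschitz path, truncation and Doob's inequality show that $\Gamma$ is bounded in probability, uniformly in $h$.

Let $\tilde Y$ be piecewise linear, equal to $0$ at time $0$ and to $Y$ at the other cell endpoints. If $\alpha\le2/3$, add a symmetric tent function on each cell, so that $\tilde Y$ and $Y$ have the same integral over it. The height of the tent is at most twice the largest interpolation error in that cell. In both cases,
\[
\int(\tilde Y')^2\le C\Gamma/h,\qquad \int(Y-\tilde Y)^2\le C\Gamma h .
\]
Let $P''$ be the law with added drift $\rho\kappa\tilde Y_t$. We compare the laws of the sampled data conditionally on $\mathcal F^*$.

The law $P''$ arises from $P_0$ by shifting $H^w$ by $\rho\kappa_w\tilde Y$. The Cameron--Martin formula gives $d_H^2(P_0,P'')\le C\rho^2\Gamma/h$.

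If $\alpha\le2/3$, the sampled data have the same law under $P''$ and $P'$. Otherwise, condition also on $H$. The increments of the series in $\mathcal K$ are then independent, and their laws differ by the shifts $\rho\kappa_w\int_{(i-1)\Delta}^{i\Delta}(Y-\tilde Y)$. By \eqref{eq:hell}, the Cauchy--Schwarz inequality and convexity,
\[
d_H^2(P'',P')\le C\rho^2\Delta^{1-2/\alpha}\,\Gamma h\le C\rho^2\Gamma/h .
\]
Removing the conditioning, the sampled laws satisfy $\mathrm{TV}(P_0,P')\le\E\min\{1,C\rho\sqrt{\Gamma/h}\}$. For $\rho=c_0r_\Delta$ with $c_0$ small, this is at most $\eta/2$. By Step 2, $\mathrm{TV}(P_0,P_\rho)\le\eta$ for small $\Delta$, which proves the second claim.
\end{proof}

For $2/3\le\alpha<2$, the rate $r_\Delta$ is the square root of the rate known for fully observed systems. For $\alpha<2/3$, it stays at $\sqrt\Delta$. The hidden series in the lower bound are exogenous and unaffected by the anomaly. So, under the conditions of that bound, hidden feedback and nonlinearity cause no further loss in the rate.

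\section{EXAMPLES}\label{sec:ex}

The examples below are consequences of the theory. We report no experiments.

\paragraph{Independent noises.} Here $u\to v$ is exposed exactly when $W^v=0$, whatever the graph, and its index is $\alpha_v$. With Cauchy noise on $v$, the detectable change has order $\Delta^{1/4}$. Sampling sixteen times faster therefore halves it. With Brownian noise on $v$, the bound of Proposition~\ref{pr:neg} applies at every sampling rate.

\paragraph{Shared Gaussian noise.} The monitoring graph of \citet{Assaad2023} has eight series, all with loops, and each has at least five non-children. Suppose that every series is of jump type, and that $k$ Brownian sources act on all of them with generic loadings. By Proposition~\ref{pr:match}, every edge is exposed if $k\le5$, although each series carries Gaussian noise. For $k=6$, the edges that cease to be exposed are exactly those leaving MDB, CMB and RTMB. For the complete graph with loops, one source already leaves no edge exposed. Identification here rests on the edges that the summary causal graph rules out.

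\section{Conclusion}\label{sec:conc}

For L\'evy-driven systems satisfying Assumption~\ref{as:own}, we characterized when one arbitrarily short anomaly reveals which direct effects have changed. The criterion allows cycles, lags, nonlinear mechanisms and hidden series. For stable-like jumps, we also found the optimal dependence on the sampling step, under the conditions of Theorem~\ref{th:rate}. When $T>\gamma_{max}$, we have not proved the lower bound for loops, or for edges leaving a vertex without a loop. Measurement error, shared jumps, and root causes that alter only the noise law are not covered, and are natural next questions.

\end{document}
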